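# Feedback Optimization With Non-Invertible Perception: An Exact Stability Criterion and the Optimal Error Gain up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a stable nonlinear plant can track the solution of an optimization problem when its observations need not determine the state or the gradient. The unknown disturbance, cost, and sensor range over a compact set, on which the steady-state observation and the optimizer are known Lipschitz functions. Of the transient dynamics, only a settling bound is known. We prove that a deterministic sampled-data controller with an input-to-state stability (ISS) bound, valid from every starting time, exists if and only if optimality can be recognized from the steady-state observation. More generally, one explicit modulus determines, up to absolute constants, the whole trade-off between a controller's residual error and its sensitivity to perception errors. A trust-region controller attains this trade-off without knowing the size of the errors. It uses global model fitting and need not be computationally efficient. For exponentially stable plants with analytic models, we obtain exponential transient bounds. Under additional regularity and nondegeneracy conditions, we deduce which images must be labelled, how the gain depends on the number of generic sensor channels, and that learning a cost online from its values alone is incompatible with ISS.

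## I. Introduction

Feedback optimization steers a plant to the solution of a partly unknown optimization problem, with measurements standing in for the missing data [2]. When the measurements are images, ranges, or user ratings, a designer must decide which sensors to install, which data to label, and what can be learned online. These decisions depend on what any controller can achieve with a given source of information.

Cothren, Bianchin, and Dall'Anese [1] analyzed a projected gradient flow fed by neural networks that estimate the state or the cost. They proved exponential ISS with respect to the network error and the speed of the disturbance. Their plant is exponentially stable, with a disturbance that is additive at steady state. Their state is a function of a single observation, and their networks are accurate on a neighborhood of all equilibria. They name online training and asymptotically stable plants as directions for further work.

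This paper finds the exact information requirement behind such guarantees. It suffices, and it is necessary, that the observation reveal *whether the current input is optimal*. The observation need not reveal the state, or even a direction of improvement. A quantitative form of this condition gives the best gain from perception error to tracking error over all deterministic sampled-data controllers, including those that train networks online.

*Prior works.* The perception-based results in [1], [3]–[5] give sufficient conditions for particular architectures, assuming that the state or a measured output can be reconstructed with bounded error. Sampled-data extremum seeking [6] and direct search [7] instead use cost values. For linear plants, robust regulation requires the regulated output to be readable from the measurement [8]. For nonlinear plants, controllability and observability give practical stabilization [9], and functional detectability characterizes robust estimation [10]. In our problem the informative inputs are limited by the tracking goal itself.

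The qualitative obstruction, a wrong model that confirms itself at its own optimum, is classical in adaptive control [11]. The closest result we know is that of Slivkins, Xu, and Zuo [12]. They show that the absence of such "decoys" characterizes the success of the greedy algorithm in finite structured bandits, and they give a partial characterization for infinite reward classes. Our criterion is the analogue of theirs. What is new is its equivalence with ISS over all controllers, for continuous inputs and unknown dynamics, together with the optimal gain.

Several techniques are borrowed. Two-point moduli are standard in minimax estimation [13], and pairs of indistinguishable trajectories in fault diagnosis [14]. The controller combines waiting times [6], trust regions [15], and a zoom-out rule in the spirit of [16]. The genericity argument follows [17], and the count $2n_w+1$ is familiar from [17], [18]. Lemma 2 is a Bernstein inequality of the kind studied in [19].

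*Contributions.* All results assume a compact Lipschitz model and a known settling bound (Assumptions 1 and 2).

1. We characterize the existence of an ISS controller. We also show that every controller, with asymptotic gain $\gamma(\delta)$, is matched by an instance of one algorithm with gain at most $6\gamma(41\delta)$ for all $\delta>0$ (Theorem 1). The plant need only be asymptotically stable, and the uncertainty may be infinite-dimensional.
2. For exponentially stable plants, we give exponential transient bounds when the modulus is linearly bounded or the model is analytic (Theorem 2). We also determine, up to constants, the best accuracy for slowly varying problems when a known error bound holds at all times (Theorem 3).
3. For an unknown bi-Lipschitz camera and additive disturbances, labelled images need only cover the optimal states. Under a nondegeneracy condition, such a cover is necessary (Proposition 1).
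4. For nondegenerate smooth models and almost every sensor, residual error $O(\sigma)$ is compatible with gain $O(\sigma^{-r})$, for an explicit $r$. When the steady-state map is an embedding and the optimizer is not constant, the exponent is sharp on an open set of sensors (Theorem 4).
5. If only the values of a smooth, strongly convex cost are observed and its linear term is unknown, no ISS controller exists. The best gain at residual error $\sigma$ has order $1/\sigma$ (Proposition 2).

*Organization.* Section II formulates the problem and Section III states the general results. Sections IV and V treat state and cost perception. Section VI works out a robotic example, and Section VII concludes. The general theorems are proved in the Appendix.

## II. Preliminaries and Problem Formulation

*Notation.* We use the usual comparison classes $\mathcal K$, $\mathcal L$, and $\mathcal{KL}$. The letters $c$ and $C$ denote positive constants that may change between occurrences. An $s$-cover of a set is a subset within distance $s$ of each of its points.

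### A. Model of the Plant

Consider the plant

$$\dot x=f(x,u,w_t),\qquad x\in\mathbb R^n,\quad u\in\mathcal C,\quad w_t\in\mathcal W .$$

The set $\mathcal C\subset\mathbb R^{n_u}$ is compact and convex with nonempty interior, and $\mathcal W$ is a compact metric space. A point $w\in\mathcal W$ is called a *scenario*. It may comprise a disturbance, an unknown cost, and an unknown sensor. The path $t\mapsto w_t$ is locally Lipschitz, and its *speed* on an interval is its Lipschitz constant there.

Let $t_k=k\tau$ and $w_k:=w_{t_k}$. The input $u_k$ is applied on $(t_{k-1},t_k]$, after which the controller receives

$$\xi_k=q(x(t_k),u_k,w_k)+\nu_k\in\mathbb R^{n_\xi}.$$

The perception error $\nu_k$ is arbitrary. It includes the error of any network that preprocesses the raw data. A *controller* is any deterministic rule that computes $u_{k+1}\in\mathcal C$ from $\xi_1,\dots,\xi_k$.

### B. Target Control Problem

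Let $h(u,w)$ be the steady-state map. The goal is to track $u_k^*:=J(w_k)$, where

$$J(w)=\arg\min_{u\in\mathcal C}\ \phi(u,w)+\psi(h(u,w),w).$$

The steady-state observation is $Q(u,w):=q(h(u,w),u,w)$.

**Assumption 1 (*Lipschitz model*).** The minimizer $J(w)$ is unique. The state and the values of $h$ lie in a compact convex set $\mathcal X$. The maps $h,q,Q,J$ are $L$-Lipschitz in each argument. □

**Assumption 2 (*Settling bound*).** There are known $\beta_0\in\mathcal{KL}$ and $\chi_0\in\mathcal K$ such that, whenever the input equals $u$ on $(s,t]$ and the speed there is at most $v$,

$$\|x(t)-h(u,w_t)\|\le\beta_0\big(\|x(s)-h(u,w_s)\|,\,t-s\big)+\chi_0(v). \tag{1}$$

□

A controller may depend on $Q$ and $J$. It must work for every plant and initial state that satisfy these assumptions with the given $h,q,\beta_0,\chi_0$. We take $\beta_0(r,t)\ge re^{-at}$ and $\chi_0(v)\ge v/a$ for some $a>0$, enlarging them if necessary. The *fast plants* $\dot x=-\rho(x-h(u,w_t))$ are then admissible for all large $\rho$.

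The *exponentially stable case* is $\beta_0(r,t)=\kappa re^{-at}$ and $\chi_0(v)=\kappa v$. In that case we take $\tau$ so large that $\kappa e^{-a\tau}\le1/2$, which a controller can arrange by skipping samples.

Let $D\ge1$ bound the diameters of $\mathcal C$ and $\mathcal X$. For $\bar u\in\mathcal C$, put $B(\bar u,R):=\{u\in\mathcal C:\|u-\bar u\|\le R\}$. Shrinking $\mathcal C$ toward $\bar u$ by the factor $R/D$ shows that, for a fixed $\varsigma>0$,

$$B(\bar u,R)\text{ contains a Euclidean ball of radius }\varsigma R\quad\text{whenever }R\le D. \tag{2}$$

### C. Optimal Regulation With Perception Errors

Given $k\ge k_0\ge1$, let $v$ bound the speed on $[t_{k_0},t_k]$, and let $\delta$ bound $\|\nu_j\|$ for $k_0\le j\le k$. We call a controller *ISS* if there are $\beta\in\mathcal L$ and $\chi,\gamma\in\mathcal K$ such that, in every run and for all $k\ge k_0$,

$$\|u_k-u_k^*\|\le\beta(k-k_0)+\chi(v)+\gamma(\delta). \tag{3}$$

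The transient term is uniform over initial conditions. It is not required to scale with the initial error.

The *asymptotic gain* of an arbitrary controller $K$ is

$$\gamma_K(\delta):=\sup\ \limsup_{k\to\infty}\|u_k-J(w)\|.$$

The supremum is over admissible plants, constant scenarios $w$, and errors with $\|\nu_k\|\le\delta$ for all large $k$. We call $\gamma_K(0)$ the *offset* of $K$.

**Problem 1 (*Solvability and optimal gain*).** Decide from $Q$ and $J$ whether an ISS controller exists, and determine the best achievable functions $\gamma_K$. □

**Remark 1 (*Recovery*).** Both definitions require recovery from past errors. Any time-invariant loop that is globally ISS has this property. Theorem 3 treats the problem in which recovery is not required. □

## III. General Analysis of Feedback Optimization With Perception Errors

### A. The Recognition Modulus

For $\sigma,\delta\ge0$, define

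$$F_\sigma(w,w'):=\max_{u\in B(J(w),\sigma)}\|Q(u,w)-Q(u,w')\|,$$

$$\omega_\sigma(\delta):=\max\big\{\|J(w)-J(w')\|:\ F_\sigma(w,w')\le\delta\big\}. \tag{4}$$

Thus $\omega_\sigma(\delta)$ measures how far the optimizer can be from that of $w$ when all observations near $J(w)$ agree with $w$ to within $\delta$. We say that *optimality is recognizable* if $\omega_0(0)=0$, that is,

$$Q(J(w),w)=Q(J(w),w')\ \Longrightarrow\ J(w)=J(w').$$

If $u\in B(\bar u,\sigma)$, the projection of $u+\bar u'-\bar u$ onto $\mathcal C$ lies in $B(\bar u',\sigma)$ and within $\|\bar u-\bar u'\|$ of $u$. Hence $F_\sigma$ is continuous. By compactness, $\omega_\sigma$ is right-continuous. It is nondecreasing in $\delta$ and nonincreasing in $\sigma$.

### B. Algorithm Description

The controller has three ingredients.

*A learned model.* It evaluates a continuous approximation $\hat Q$ of $Q$, such as a neural network. In the upper bounds, $\delta$ is then understood to bound $\|\nu_j\|+\sup\|\hat Q-Q\|$. In statements about $\gamma_K$ and in Theorem 3, we take $\hat Q=Q$.

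*An estimate $b_k$ of the plant transient.* In general, $b_k:=\bar b_i:=L\beta_0(D,i\tau)$, where $i$ counts the consecutive samples ending at $k$ with the same input. In the exponentially stable case we use instead

$$b_1=0,\qquad b_k=\tfrac12\big(b_{k-1}+L^2\|u_k-u_{k-1}\|\big),\qquad \bar b_i:=2^{1-i}L^2D .$$

In both cases $\bar b_i\downarrow0$, and $b_k\le\bar b_i$ whenever the last $i$ inputs coincide.

*Probing sets.* A nonempty finite set $P\subset B(\bar u,R)$ is an *$\varepsilon$-design* for that ball if

$$\max_{B(\bar u,R)}\|\Delta\|\le2\max_P\|\Delta\|+\varepsilon\quad\text{for all }\Delta=Q(\cdot,w)-Q(\cdot,w').$$

Every finite $\varepsilon/(2L)$-cover qualifies. We use designs of minimum size, which is at most $(1+4LR/\varepsilon)^{n_u}$.

Fix $\bar\lambda\ge\max\{2\max F_D,\bar b_1,D\}$. The parameters are a radius $\sigma\ge0$, a floor $\lambda_0\in[0,\bar\lambda]$, a nondecreasing function $\Omega\ge\omega_\sigma$, and a nondecreasing precision $0<\varepsilon(\lambda)\le\lambda/40$. The defaults are $\Omega=\omega_\sigma$ and $\varepsilon(\lambda)=\lambda/40$. Write $[\cdot]$ for projection onto $[\lambda_0,\bar\lambda]$.

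**Algorithm 1 (*Trust-region probing with alarms*).** Start from any model $\hat w\in\mathcal W$ and the level $\lambda=\bar\lambda$. Repeat the following *cycle*, each time replacing $(\hat w,\lambda)$ by $(\hat w^+,\lambda^+)$.

1. Set $\bar u=J(\hat w)$, $R=\sigma+\Omega(\lambda)$, $A=\lambda+4LR$, and $\varepsilon=\varepsilon(\lambda)$. Let $P_0$ be an $\varepsilon$-design for $B(\bar u,\sigma)$. Let $P$ be its union with an $\varepsilon$-design for $B(\bar u,R)$.
2. Apply each $u\in P$ in turn. Hold it until the first sample with $b_k\le\varepsilon$, and record $y(u)=\xi_k$.
3. At every sample of Step 2, compute $e_k=\|\xi_k-\hat Q(u_k,\hat w)\|$. If $e_k>2(b_k+A)$, raise an *alarm*: end the cycle at once, with $\hat w^+=\hat w$ and $\lambda^+=[4e_k]$.
4. If no alarm occurs, compute
$$m_0=\max_{u\in P_0}\|y(u)-\hat Q(u,\hat w)\|,\qquad m_1=\min_{w:\,\|J(w)-\bar u\|\le\Omega(\lambda)}\ \max_{u\in P}\|y(u)-\hat Q(u,w)\|.$$
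Let $\hat w^+$ be a minimizer if $m_1<m_0$, and $\hat w^+=\hat w$ otherwise. Set $\lambda^+=[4m+6\varepsilon]$, where $m=\min\{m_0,m_1\}$.

The level $\lambda$ estimates the mismatch between the model and the true scenario. Exact convergence calls for smaller probes and longer holds, during which the scenario may start to move. The alarm limits the damage this can cause. Neither $\delta$ nor $v$ is used.

### C. Main Results

**Theorem 1 (*Exact criterion and optimal gain*).** Let Assumptions 1 and 2 hold.

(a) Every controller $K$ with offset at most $\sigma$ satisfies $\gamma_K(\delta)\ge\frac12\omega_\sigma(s)$ whenever $0\le s<\delta$.

(b) Let $\sigma\ge0$ and $\lambda_0>0$, or let $\sigma=\lambda_0=0$ and optimality be recognizable. There are $\beta\in\mathcal L$ and $\chi\in\mathcal K$ such that Algorithm 1 satisfies, for all $k\ge k_0$,

$$\|u_k-u_k^*\|\le\sigma+2\,\omega_\sigma\big(\max\{\lambda_0,\ 40\delta+\chi(v)+\beta(k-k_0)\}\big). \tag{5}$$

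(c) An ISS controller exists if and only if optimality is recognizable.

(d) For every controller $K$, there is an instance $K^*$ of Algorithm 1 such that

$$\gamma_{K^*}(\delta)\le6\,\gamma_K(41\delta)\qquad\text{for all }\delta>0.$$

□

The proof is in Appendix A. The constants in (d) do not depend on any dimension, on the plant, or on the model class.

**Theorem 2 (*Exponential transient bounds*).** Let Assumptions 1 and 2 hold in the exponentially stable case.

(a) Suppose $\omega_0(s)\le\ell_\omega(s+\varrho)$ for all $s$, where $0\le\varrho\le D$. Then an instance of Algorithm 1 satisfies

$$\|u_k-u_k^*\|\le Ce^{-\alpha(k-k_0)}+Cv+80\ell_\omega\delta+4\ell_\omega\varrho, \tag{6}$$

where $C,\alpha>0$ depend only on $\ell_\omega,L,D,\bar\lambda,\kappa,\tau,n_u$.

(b) Suppose that $\mathcal W\subset\mathbb R^{n_w}$, $\mathcal C$, and the graph of $J$ are subanalytic, and that $Q$ is analytic near $\mathcal C\times\mathcal W$. For all $\sigma\ge0$ and $\lambda_0\in(0,\bar\lambda]$, an instance of Algorithm 1 satisfies

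$$\|u_k-u_k^*\|\le\sigma+2\,\omega_\sigma\big(\lambda_0+40\delta+Cv\log(2\bar\lambda/\lambda_0)\big)$$

for $k-k_0\ge C\log(2\bar\lambda/\lambda_0)$, with $C$ independent of $\sigma$ and $\lambda_0$.

(c) In the setting of (b), suppose optimality is recognizable. Then either $\omega_0$ vanishes near zero, or $\omega_0(s)\sim cs^\theta$ as $s\downarrow0$ for a rational $\theta>0$. For some $C,\alpha>0$, an instance of Algorithm 1 satisfies

$$\|u_k-u_k^*\|\le2\,\omega_0\big(40\delta+Cv\log(2+1/v)+Ce^{-\alpha(k-k_0)}\big).$$

□

The proof is in Appendix B. Taking $\varrho=0$ in (a) and using Theorem 1(a), an exponential ISS bound with linear gains, as in [1], is achievable exactly when $\omega_0(s)=O(s)$.

Finally, suppose that a known bound $\delta>0$ holds from time zero, so that old data can be trusted. Let $E(\delta)$ be the infimum of the numbers $e$ with the following property. For some controller, some $v>0$, and some $N$, we have $\|u_k-u_k^*\|\le e$ for all $k\ge N$ whenever all errors are at most $\delta$ and the speed is always at most $v$.

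Call a pair of scenarios *$(\sigma,\delta)$-reachable* if it ends a Lipschitz path in $\mathcal W^2$ that starts in $\{F_D\le\delta\}$ and stays in $\{F_\sigma\le\delta\}$. Define

$$\Gamma(\delta):=\inf\{\sigma\ge0:\ \|J(w)-J(w')\|\le\sigma\text{ for all }(\sigma,\delta)\text{-reachable }(w,w')\}.$$

**Theorem 3 (*Errors bounded at all times*).** Under Assumptions 1 and 2,

$$\tfrac12\Gamma(\delta/2)\le E(\delta)\le3\,\Gamma(3\delta).$$

□

The proof is in Appendix C. Trustworthy memory thus removes those ambiguities that cannot be reached by unnoticed drift.

## IV. Optimization With State Perception

### A. Which Images Must Be Labelled

As in [1], let $h=h_u(u)+d$, with the disturbance $d$ in a compact set $\mathcal D\subset\mathbb R^n$. The costs are known, so $J=J(d)$, and the optimal state is $x^*(d)=h_u(J(d))+d$. The camera $g:\mathcal X\to\mathbb R^{n_\xi}$ is unknown, except that

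$$\ell_g^{-1}\|x-x'\|\le\|g(x)-g(x')\|\le\ell_g\|x-x'\|,\qquad g(x^{(i)})=\xi^{(i)},\quad i=1,\dots,N,$$

where $N\ge1$. The scenarios are the pairs $(g,d)$, with metric $\|g-g'\|_\infty+\|d-d'\|$. They form a compact space by the Arzelà–Ascoli theorem. Put

$$\varrho:=\max_{d\in\mathcal D}\min_i\|x^*(d)-x^{(i)}\|.$$

**Proposition 1 (*Labels need only cover the optimal states*).** Let Assumptions 1 and 2 hold.

(a) We have $\omega_0(s)\le L\big(\ell_gs+(\ell_g^2+1)\varrho\big)$. Hence (6) holds in the exponentially stable case.

(b) Suppose the data come from an $(\ell_g/2)$-bi-Lipschitz map $g_0$ on $\mathbb R^n$. Suppose also that, for some $c_J,s_0>0$, every $d\in\mathcal D$ and $s\in(0,s_0]$ admit $d'\in\mathcal D$ with $\|d-d'\|\le s$ and $\|J(d)-J(d')\|\ge c_Js$. If $0<\varrho\le4s_0$, every controller satisfies

$$\gamma_K(\delta)\ge\varrho\min\{c_J/8,\,1/(4L)\}\qquad\text{for all }\delta>0.$$

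□

*Proof.* (a) Let $F_0((g,d),(g',d'))\le s$. Put $x=x^*(d)$ and $x'=x+d'-d$, so that $\|g(x)-g'(x')\|\le s$. Choose $x^{(i)}$ within $\varrho$ of $x$. Then

$$\|x'-x^{(i)}\|\le\ell_g\|g'(x')-\xi^{(i)}\|\le\ell_g(s+\ell_g\varrho).$$

Thus $\|d-d'\|\le\ell_gs+(\ell_g^2+1)\varrho$, and $J$ is $L$-Lipschitz.

(b) Let $d$ attain $\varrho$, and choose $d'$ for $s=\varrho/4$. Let $\varphi$ be a $(2/\varrho)$-Lipschitz function equal to one within $\varrho/2$ of $x^*(d)$ and to zero at distance $\varrho$ or more. The map $x\mapsto x+\varphi(x)(d-d')$ is 2-bi-Lipschitz and fixes all labelled states. So $g'(x):=g_0(x+\varphi(x)(d-d'))$ is an admissible camera.

For $\sigma=\varrho/(4L)$ and $u\in B(J(d),\sigma)$, the point $h_u(u)+d'$ is within $\varrho/2$ of $x^*(d)$. Therefore $g'(h_u(u)+d')=g_0(h_u(u)+d)$, and $\omega_\sigma(0)\ge c_J\varrho/4$. Either the offset of $K$ exceeds $\sigma$, or Theorem 1(a) applies. ■

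A $\varrho$-cover of a neighborhood of the equilibria, as used in [1, Prop. 1], has order at least $\varrho^{-n}$ points. If $d$ is a Lipschitz function of $n_w$ bounded parameters, then $O(\varrho^{-n_w})$ labels suffice here. If the optimal state does not depend on $d$, one labelled image of it gives ISS with zero offset.

### B. How Many Sensor Channels Are Needed

We now drop invertibility of the sensor. Let $\mathcal W\subset\mathbb R^{n_w}$ be compact and convex with nonempty interior, and let $h$ be smooth near $\mathcal C\times\mathcal W$. Assume that each $h(\cdot,w)$ is an immersion and each $h(u,\cdot)$ is an injective immersion. Define

$$r:=\min\Big\{j\ge0:\ n_\xi\binom{n_u+j}{j}>2n_w\Big\}. \tag{7}$$

Fix any smooth $q_0:\mathbb R^n\to\mathbb R^{n_\xi}$. Let the sensor $q(x)$ be $q_0(x)$ plus a polynomial map of degree at most $2r+1$, with coefficient vector $\vartheta$.

**Theorem 4 (*Gain of a generic sensor*).** In this setting, let Assumptions 1 and 2 hold.

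(a) For almost every $\vartheta$, we have $\omega_\sigma(\delta)\le C\delta/\sigma^r$ for $0<\sigma\le1$. Hence Algorithm 1 achieves $\gamma_K(\delta)\le C(\sigma+\delta/\sigma^r)$. If $r=0$, then also $\omega_0(\delta)\le C\delta$.

(b) Suppose $r\ge1$, $J$ is not constant, and $h$ is an injective immersion jointly in $(u,w)$. For $\vartheta$ in a nonempty open set, no ISS controller exists. Moreover, for small $\sigma>0$, any controller with $\gamma_K(\delta)\le\sigma+G\delta$ for all $\delta$ has $G\ge c\sigma^{-r}$. □

*Proof.* (a) Write $w'=w+te$ with $\|e\|=1$ and $t\ge0$. The triples $\zeta=(w,e,t)$ with $w,w'\in\mathcal W$ form a compact set, covered by $O(\eta^{-2n_w})$ balls of radius $\eta$. We have $Q(u,w')-Q(u,w)=tH_\zeta(u)$, where

$$H_\zeta(u)=\int_0^1\partial_wQ(u,w+ste)\,e\,ds .$$

Let $j(\zeta,\vartheta)\in\mathbb R^{N_r}$ be the $r$-jet of $H_\zeta$ at $J(w)$, that is, the list of its derivatives of order at most $r$. Here $N_r=n_\xi\binom{n_u+r}{r}$. This map is affine in $\vartheta$, and Lipschitz in $\zeta$ uniformly for bounded $\vartheta$. We claim that $j(\zeta,\cdot)$ is onto.

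If $t>0$, the states $x=h(J(w),w)$ and $x'=h(J(w),w')$ differ. Choose an affine function $l$ with $l(x)=0$ and $l(x')=1$. The polynomials $l^{r+1}p$ with $\deg p\le r$ have zero $r$-jet at $x$ and an arbitrary $r$-jet at $x'$. Since $h(\cdot,w')$ is an immersion, the claim follows.

If $t=0$, then $H_\zeta(u)=\partial q(h(u,w))V(u)$, where $V(u)=\partial_wh(u,w)e\ne0$. Use a local left inverse of $h(\cdot,w)$ to extend $V$, and any desired smooth function $H$ of $u$, to a neighborhood of $x$. The flow-box theorem gives a local solution $p$ of $(\partial p)V=H$. The Taylor polynomial of $p$ of degree $r+1$ produces the $r$-jet of $H$. This proves the claim.

By compactness, the $N_r$ singular values of the linear part of $j(\zeta,\cdot)$ are uniformly bounded away from zero. Restrict $\vartheta$ to a bounded set. If $j(\zeta,\vartheta)=0$ for some $\zeta$, then $\|j(\zeta_i,\vartheta)\|\le C\eta$ at the center $\zeta_i$ of a covering ball. Such $\vartheta$ have total measure $O(\eta^{N_r-2n_w})$, which tends to zero. Hence $\min_\zeta\|j(\zeta,\vartheta)\|>0$ for almost every $\vartheta$.

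Fix such a $\vartheta$. In the variable $y=(u-J(w))/\sigma$, the degree-$r$ Taylor polynomial of $H_\zeta$ has coefficient norm at least $c\sigma^r$. By (2) and equivalence of norms, its maximum norm on $B(J(w),\sigma)$ is at least $c\sigma^r$. The remainder is $O(\sigma^{r+1})$. Thus

$$F_\sigma(w,w')\ge c\sigma^r\|w-w'\|$$

for small $\sigma$, and by monotonicity for all $\sigma\le1$. If $r=0$, we get $F_0(w,w')\ge c\|w-w'\|$ directly. The bounds on the modulus follow because $J$ is Lipschitz. For the controller, use (5) with $\lambda_0=\sigma^{r+1}$.

(b) Choose interior points $w_0,w_0'$ with $u_0:=J(w_0)\ne J(w_0')$. Let $\Pi$ be the space of polynomial maps $\mathbb R^{n_u}\to\mathbb R^{n_\xi}$ of degree at most $r-1$. By (7), $\dim\Pi\le2n_w$. So there are linear maps $M,M':\mathbb R^{n_w}\to\Pi$ for which $(s,s')\mapsto Ms-M's'$ is onto.

By joint immersivity and the interpolation above, we can choose $\vartheta_0$ so that $Q$ has the $r$-jet of $(M(w-w_0))(u)$ at $(u_0,w_0)$, and that of $(M'(w-w_0'))(u)$ at $(u_0,w_0')$. Let $\Psi_\vartheta(s,s')\in\Pi$ be the Taylor polynomial, at $J(w_0+s)$, of

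$$Q(\cdot,w_0+s)-Q(\cdot,w_0'+s').$$

If a function has zero $r$-jet at a point, its derivatives of order at most $r-1$ are quadratically small near that point. Since $J$ is Lipschitz,

$$\Psi_{\vartheta_0}(s,s')=Ms-M's'+O(\|s\|^2+\|s'\|^2).$$

Restrict to a small ball in a subspace on which the linear part is bijective. Brouwer's theorem gives a zero of $\Psi_\vartheta$ in this ball for every $\vartheta$ near $\vartheta_0$. The corresponding pair has $\|J(w)-J(w')\|\ge c$ and $F_\sigma(w,w')\le C\sigma^r$. Therefore $\omega_\sigma(C\sigma^r)\ge c$ for all $\sigma\ge0$. Theorem 1(c) excludes ISS, and Theorem 1(a) gives $\sigma+2GC\sigma^r\ge c/2$. ■

The exponent $r$ does not depend on the state dimension. With two inputs and four disturbance parameters, nine generic channels give ISS with a linear error gain. Three channels give gain $O(\sigma^{-1})$, and a single channel gives $O(\sigma^{-3})$.

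## V. Optimization With Cost-Function Perception

Now let the scenario be the steady-state cost $\Phi$ itself, observed through its values: $Q(u,\Phi)=\Phi(u)$. Let $\mathcal W$ be a $C^1$-compact set of $\mu$-strongly convex, $\ell$-smooth functions on $\mathcal C$. Assume that it contains some $\Phi_0$ with an interior minimizer $u_0$, together with all tilts $\Phi_0+p^\top(u-u_0)$ for small $p$. This setting includes extremum seeking, and online training of a cost network that has a trainable affine term.

**Proposition 2 (*Limits of online cost learning*).** In this setting, let Assumptions 1 and 2 hold.

(a) No ISS controller exists.

(b) For $0<\sigma\le1$, Algorithm 1 achieves $\gamma_K(\delta)\le C(\sigma+\delta/\sigma)$. Every controller with offset at most $\sigma$ has $\gamma_K(\delta)\ge c\min\{1,\delta/\sigma\}$.

(c) For small $\delta$, we have $c\sqrt\delta\le E(\delta)\le C\sqrt\delta$. □

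*Proof.* Suppose $F_\sigma(\Phi,\Phi')\le\delta$, and put $\Delta=\Phi-\Phi'$ and $\bar u=J(\Phi)$. The affine Taylor polynomial of $\Delta$ at $\bar u$ is bounded by $\delta+\ell\sigma^2$ on $B(\bar u,\sigma)$. By (2), $\|\nabla\Delta(\bar u)\|\le(\delta+\ell\sigma^2)/(\varsigma\sigma)$. The two optimality conditions and strong convexity give $\mu\|J(\Phi)-J(\Phi')\|\le\|\nabla\Delta(\bar u)\|$.

In the other direction, a small tilt has an interior minimizer at distance at least $\|p\|/\ell$ from $u_0$. It differs from $\Phi_0$ by at most $\|p\|\sigma$ on $B(u_0,\sigma)$. Consequently $\omega_0(0)>0$, and

$$c\min\{1,\delta/\sigma\}\le\omega_\sigma(\delta)\le C(\sigma+\delta/\sigma).$$

Parts (a) and (b) follow from Theorem 1, with $\lambda_0=\sigma^2$.

For (c), every $\sigma\ge\sqrt\delta$ has $\omega_\sigma(\delta)\le\omega_{\sqrt\delta}(\delta)\le C\sqrt\delta$, so $\Gamma(\delta)\le C\sqrt\delta$. The pair formed by $\Phi_0$ and a small tilt with $\|p\|\sigma\le\delta$ is reachable by increasing the tilt from zero. Hence $\Gamma(\delta)\ge c\sqrt\delta$, and Theorem 3 applies. ■

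## VI. Application to Robotic Control

Consider the range-only task mentioned in [1, Remark 4]. A planar robot has a stable position loop, so $h(u,w)=u$. It measures its squared distance to a target $w$ in the unit disc, so $Q(u,w)=\|u-w\|^2$. Let $\mathcal C$ be the disc of radius two and the cost be $p\|u\|^2+\|x-w\|^2$, with $p\ge0$. Then $J(w)=w/(1+p)$, and for $\sigma\le1$,

$$F_\sigma(w,w')=\big|\|J(w)-w\|^2-\|J(w)-w'\|^2\big|+2\sigma\|w-w'\|.$$

If $p=0$, then $\omega_\sigma(\delta)=\sqrt{\sigma^2+\delta}-\sigma$ for $\delta\le1$. An ISS controller exists although the sensor gives no direction, and its best gain has order $\sqrt\delta$.

If $p>0$ and $w\ne0$, the first term of $F_\sigma$ vanishes for all $w'$ on a circle through $w$. So no ISS controller exists, however small the input penalty is. For $\sigma>0$ and small $\delta/\sigma$, the modulus equals $\delta/(2(1+p)\sigma)$.

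## VII. Conclusions

For compact Lipschitz models with a known settling bound, ISS feedback optimization by deterministic sampled-data control is possible exactly when optimality is recognizable. The modulus (4) gives the best trade-off between offset and error gain, up to absolute constants. We have not optimized the gain from the speed $v$, which in our bounds may grow exponentially with $n_u$. Efficient model fitting and average-cost criteria for randomized controllers also remain to be studied.

## Appendix A. Proof of Theorem 1

The proof has seven steps.

*(1 – Lower bound)* Let $F_\sigma(w,w')\le s<\delta$. Run $K$ on a fast plant with constant scenario $w$ and no errors. All limit points of the inputs $u_k$ lie in $B(J(w),\sigma)$.

Apply the same inputs under $w'$, and define $\nu_k$ so that the observations coincide with those of the first run. This is again a run of $K$. In both runs the state at each sample is within $De^{-\rho\tau}$ of its steady state. Hence

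$$\limsup_k\|\nu_k\|\le s+2LDe^{-\rho\tau}<\delta$$

for large $\rho$. It follows that $\|J(w)-J(w')\|\le\gamma_K(0)+\gamma_K(\delta)\le2\gamma_K(\delta)$, which proves (a).

*(2 – Plant transients and the main estimate)* Put $z_j=\|x(t_j)-h(u_j,w_j)\|$. There are $\beta_1\in\mathcal L$ and $\chi_1\in\mathcal K$ such that

$$Lz_j\le b_j+\chi_1(v)+\beta_1(j-k_0),\qquad k_0\le j\le k. \tag{8}$$

In general, this follows by applying (1) from the later of $t_{k_0}$ and the last input change. In the exponentially stable case, (1) gives $z_j\le\frac12(z_{j-1}+L\|u_j-u_{j-1}\|)+\kappa v$. Then (8) holds with $\chi_1(v)=2L\kappa v$ and $\beta_1(i)=2^{-i}LD$.

Cycles whose level exceeds a given positive number have bounded length. Let $S(\eta)$ be the largest possible number of samples in consecutive cycles whose levels exceed $\eta$ and satisfy $\lambda^+\le20\varepsilon(\lambda)$ from each to the next. It is finite because $20\varepsilon(\lambda)\le\lambda/2$.

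**Lemma 1 (*Error after a waiting time*).** Fix $\eta>0$ and an integer $T\ge1$. Call a cycle *long* if it has more than $T$ samples, and *short* otherwise. Suppose that:

(i) either no cycle is long, or $\bar b_T\le\eta$ and every long cycle has $A\le\eta$;

(ii) $L\tau Tv\le\eta$ and $\chi_1(v)\le\eta$;

(iii) $k-k_0\ge i_\eta+2T+S(\eta)$, where $i_\eta\ge0$ is an integer with $\beta_1(i_\eta)\le\eta$.

Then $\|u_k-u_k^*\|\le\sigma+2\Omega(\Lambda)$, where $\Lambda=\max\{\lambda_0,40(\delta+9\eta)\}$. □

Steps 3–6 prove the lemma. Put $k_1=k_0+i_\eta$, $\delta_1=\delta+2\eta$, and $\delta_2=\delta_1+7\eta$. All sample indices below are at most $k$. By (8), for $j\ge k_1$ and every $w$,

$$\Big|\,\|\xi_j-\hat Q(u_j,w)\|-\|Q(u_j,w_j)-Q(u_j,w)\|\,\Big|\le b_j+\delta_1. \tag{9}$$

By (ii), both $Q(u,w_j)$ and $F_\sigma(w,w_j)$ change by at most $\eta$ when $j\ge k_1$ increases by at most $T$.

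*(3 – Alarms and long cycles)* If $\|J(w)-\bar u\|\le\Omega(\lambda)$, then $B(J(w),\sigma)\subset B(\bar u,R)$. Differences of observation maps are $2L$-Lipschitz in $u$, so

$$\big|F_\sigma(w,w_j)-\|Q(u_j,w_j)-Q(u_j,w)\|\big|\le4LR=A-\lambda. \tag{10}$$

Write $d_j=F_\sigma(\hat w,w_j)$ for the true mismatch of the current model. Then (9) and (10) give $|e_j-d_j|\le b_j+A-\lambda+\delta_1$. At an alarm we have $b_j+A<e_j/2$, and therefore

$$d_j\le\tfrac32e_j+\delta_1,\qquad e_j\le2(d_j-\lambda+\delta_1). \tag{11}$$

At a sample without an alarm, $d_j\le3(b_j+A)+\delta_1$.

Let $j\ge k_1+T$ be preceded by at least $T$ samples of its own cycle. That cycle is long, so $\varepsilon\le\lambda\le A\le\eta$. Among the samples $j-T,\dots,j-1$, either a hold ends or the input is constant. In both cases one of them has $b\le\eta$, and none has an alarm. The mismatch at that sample is at most $6\eta+\delta_1$. Allowing for drift, we obtain

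$$d_j\le\delta_2. \tag{12}$$

*(4 – The level bounds the mismatch)* Suppose a cycle ends at $j\ge k_1+T$. We claim that

$$F_\sigma(\hat w^+,w_j)\le\tfrac12\lambda^++2\delta_1+7\eta. \tag{13}$$

This is immediate if $\lambda^+=\bar\lambda$. Otherwise $\lambda^+$ is at least its value before projection. After an alarm, (13) then follows from (11).

Consider a long cycle without an alarm. If the model is kept, use (12). If it is replaced, apply (9) and (10) at the last sample to get $F_\sigma(\hat w^+,w_j)\le m+\delta_1+2\eta$.

A short cycle without an alarm lies entirely after $k_1$. For all $u\in P$ and all $w$, (9) and the drift bound give

$$\Big|\,\|y(u)-\hat Q(u,w)\|-\|Q(u,w_j)-Q(u,w)\|\,\Big|\le\varepsilon+\delta_1+\eta. \tag{14}$$

Use the design property of $P_0$ if the model is kept, and that of $P$ if it is replaced. Either way,

$$F_\sigma(\hat w^+,w_j)\le2(m+\varepsilon+\delta_1+\eta)+\varepsilon,$$

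which proves (13).

In the next cycle, apply (13) and the drift bound to the first $T$ samples, and (12) to the rest. At every sample $i$ of that cycle, with its own level $\lambda$,

$$d_i\le\tfrac12\lambda+2\delta_2. \tag{15}$$

*(5 – The level decreases)* Suppose a cycle ends at $j\ge k_1+T$ and (15) holds at $j$. We claim that

$$\lambda^+\le\max\{\Lambda,\,20\varepsilon(\lambda)\}. \tag{16}$$

At an alarm, (11) gives $4e_j\le24\delta_2\le\Lambda$. In a long cycle without an alarm, every recorded sample passed the alarm test, including those before $k_1$. Thus $m_0\le2(\varepsilon+A)\le4\eta$, and $4m+6\varepsilon\le22\eta\le\Lambda$.

In a short cycle without an alarm, there are two cases.

- If $d_j\le\lambda$, then $\|J(w_j)-\bar u\|\le\omega_\sigma(\lambda)\le\Omega(\lambda)$. So $w_j$ is feasible in the fit, and (14) gives $m_1\le\varepsilon+\delta_2$.
- If $d_j>\lambda$, then (15) gives $d_j\le4\delta_2$, and (14) gives $m_0\le\varepsilon+5\delta_2$.

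In both cases $4m+6\varepsilon\le10\varepsilon+20\delta_2\le\max\{20\varepsilon,40\delta_2\}$. This proves (16).

*(6 – Conclusion of Lemma 1)* Consider the cycle containing sample $k_1+T$. All later cycles satisfy (15), and hence (16) when they end. In particular, once one of their levels is at most $\Lambda$, so are all subsequent ones.

If this cycle is long, its level is at most $\eta\le\Lambda$. By (12), it satisfies (15) from sample $k_1+2T$ onward and at its last sample. So the next level is also at most $\Lambda$.

If it is short, it ends before $k_1+2T$. By (16), the following cycles with level above $\Lambda$ occupy at most $S(\eta)$ samples.

In either case, at sample $k$ we have $\lambda\le\Lambda$ and $d_k\le\Lambda/2+2\delta_2\le\Lambda$. Therefore

$$\|u_k-u_k^*\|\le R+\omega_\sigma(d_k)\le\sigma+2\Omega(\Lambda).$$

*(7 – Derivation of (b)–(d))* For every $\eta>0$, condition (i) holds for some $T$. If $\lambda_0>0$, this is because all cycles have bounded length. If $\sigma=\lambda_0=0$ and $\omega_0(0)=0$, then $A\to0$ as $\lambda\to0$. So the cycles with $A>\eta$ have bounded length, and we may enlarge $T$ until $\bar b_T\le\eta$.

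Lemma 1 therefore gives $v_\eta>0$ and $N_\eta<\infty$ such that

$$\|u_k-u_k^*\|\le\sigma+2\omega_\sigma(\max\{\lambda_0,40\delta+360\eta\}) \tag{17}$$

whenever $v\le v_\eta$ and $k-k_0\ge N_\eta$. For $\eta\ge\bar\lambda$, (17) always holds, since $\omega_\sigma(\bar\lambda)$ is the diameter of $J(\mathcal W)$.

Along $\eta=2^{-i}\bar\lambda$, choose $v_\eta\downarrow0$ and $N_\eta\uparrow\infty$, starting from $v_{\bar\lambda}=\infty$ and $N_{\bar\lambda}=0$. Take $\chi\in\mathcal K$ above $360\inf\{\eta:v\le v_\eta\}$ and $\beta\in\mathcal L$ above $360\min\{\eta:N\ge N_\eta\}$. Then (17) gives (b).

If $\omega_0(0)=0$, then $\omega_0$ has a majorant of class $\mathcal K$, and (5) implies (3). Conversely, an ISS controller has zero offset, so (a) gives $\omega_0(0)\le2\gamma(\delta)$ for every $\delta>0$. This proves (c).

For (d), take $\sigma=\gamma_K(0)$. If $\sigma+\omega_\sigma(0)=0$, take $\lambda_0=0$. Otherwise, use right-continuity to choose $\lambda_0>0$ with

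$$\omega_\sigma(\lambda_0)\le\omega_\sigma(0)+\tfrac16(\sigma+\omega_\sigma(0)).$$

For $\delta>0$, put $G=\gamma_K(41\delta)\ge\sigma$. By (a), $\omega_\sigma(0)\le\omega_\sigma(40\delta)\le2G$, and so $\omega_\sigma(\lambda_0)\le5G/2$. Letting $k\to\infty$ in (5), with $v=0$, gives $\gamma_{K^*}(\delta)\le G+5G$. ■

## Appendix B. Proof of Theorem 2

*(1 – Linearly bounded modulus)* Take $\sigma=0$, $\lambda_0=\varrho$, $\Omega(\lambda)=\ell_\omega(\lambda+\varrho)$, and $\varepsilon=\lambda/40$. Then $R\le2\ell_\omega\lambda$, so the designs have bounded size.

The update rules give $\lambda^+\ge\lambda/7$. They also give $b_j\le\lambda^+$ at the end of a cycle, because $b_j\le\bar\lambda$ and either $b_j\le\varepsilon$ or $b_j<e_j/2$. Each change of input therefore has size at most $30\ell_\omega\lambda$, where $\lambda$ is the current level. So each hold starts with $b_j\le C\lambda$. Since $b_j$ halves during a hold, all cycles have length at most a constant $T$.

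For $\eta\le\bar\lambda$, the waiting time in Lemma 1(iii) is thus at most $C\log(2\bar\lambda/\eta)$. Choose $\eta=C(v+e^{-\alpha(k-k_0)})$, with $C$ large and $\alpha$ small. If $\eta\le\bar\lambda$, Lemma 1 gives (6). Otherwise (6) is trivial, because $\bar\lambda\ge D$. This proves (a).

*(2 – Designs for analytic models)* We use three facts about bounded subanalytic sets [20].

- They are closed under finite unions, intersections, differences, products, and projections. They include the graphs, over compact subanalytic sets, of functions analytic on a neighborhood.
- Every point in the closure of such a set is the value at $0$ of an analytic curve on $(-1,1)$ that lies in the set for $t>0$.
- A bounded subanalytic function on $(0,1)$ either vanishes near $0$ or is asymptotic there to a nonzero multiple of a rational power.

**Lemma 2 (*Designs of bounded size*).** Under the hypotheses of Theorem 2(b), every ball $B(\bar u,R)$ has a $0$-design whose size is bounded independently of $\bar u$ and $R$. □

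*Proof.* We may assume $0<R\le D$. Write $B=B(\bar u,R)$ and $\Delta=Q(\cdot,w)-Q(\cdot,w')$. It suffices to find $M$ such that

$$R\max_B\|\partial_u\Delta\|\le M\max_B\|\Delta\| \tag{18}$$

for all $\bar u,R,w,w'$. Indeed, $B$ is convex, so every finite $R/(2M)$-cover is then a $0$-design. Some such cover has at most $(1+4M)^{n_u}$ points.

Suppose (18) fails. Consider the tuples $(\bar u,R,w,w',s)$ with $0<s\le1$ and $\max_B\|\Delta\|<sR\max_B\|\partial_u\Delta\|$. They form a bounded subanalytic set whose closure meets $\{s=0\}$. Choose an analytic curve that lies in this set for $t>0$ and has $s(0)=0$. Let $\Delta_t$ be the corresponding difference.

If $R(0)=0$, put $H(y,t)=\Delta_t(\bar u(t)+R(t)y)$, and let $Y$ be the closed unit ball. If $R(0)>0$, put $H(y,t)=\Delta_t(y)$ and $Y=\mathcal C$. In both cases $H$ is analytic on a convex neighborhood of $Y\times\{0\}$. It is not identically zero, by the strict inequality. Hence $H=t^jH_0$, where $H_0$ is analytic and $H_0(\cdot,0)\not\equiv0$.

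By (2), in the variable $y$ the set $B$ contains a ball of fixed radius inside $Y$ for all small $t>0$. By the identity theorem and compactness, the maximum of $\|H_0(\cdot,t)\|$ over any such ball is at least some $c>0$ for small $t$. Meanwhile $\partial_yH_0$ is bounded. So (18) holds along the curve with a fixed constant, contradicting $s(t)\to0$. ■

*(3 – Transient bounds for analytic models)* Take $\Omega=\omega_\sigma$ and $\varepsilon(\lambda)=\lambda^2/(40\bar\lambda)$. By Lemma 2, a cycle of level $\lambda$ has at most $C\log(2\bar\lambda/\lambda)$ samples. This logarithm at least doubles when $\lambda^+\le20\varepsilon(\lambda)$. Hence, for $\eta\le\bar\lambda$, we may take

$$i_\eta+S(\eta)\le C\log(2\bar\lambda/\eta).$$

For (b), all cycles have length at most $T\le C\log(2\bar\lambda/\lambda_0)$. Apply Lemma 1 with $\eta=\lambda_0/360+Cv\log(2\bar\lambda/\lambda_0)$.

For (c), the function $\omega_0$ is subanalytic on $[0,1]$ and tends to zero at zero. This gives the stated alternative. With $\sigma=\lambda_0=0$, we then have $A\le C\lambda^{\theta'}$ for some $\theta'>0$. A cycle with $A>\eta$ has $\lambda\ge c\eta^{1/\theta'}$, so Lemma 1(i) holds with $T\le C\log(2\bar\lambda/\eta)$. Choose

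$$\eta=C\big(v\log(2+1/v)+e^{-\alpha(k-k_0)}\big),$$

with $C$ large and $\alpha$ small. If $\eta\le\bar\lambda$, conditions (ii) and (iii) hold and give (17). Otherwise (17) holds unconditionally. This proves (c). ■

## Appendix C. Proof of Theorem 3

*(1 – Lower bound)* Suppose a controller achieves accuracy $e$ with parameters $v$ and $N$, and that $2e<\Gamma(\delta/2)$. Then some $(2e,\delta/2)$-reachable pair has optimizers more than $2e$ apart. Let $(w_t,w_t')$ rest at the start of its path until $t_N$, follow the path at speed at most $v$, and then stop.

Run the controller on a fast plant with $w_t$ and no errors. Then $\|Q(u_k,w_k)-Q(u_k,w_k')\|\le\delta/2$ for every $k$. For $k\le N$, this follows from the bound on $F_D$. For $k\ge N$, it follows from $u_k\in B(J(w_k),e)$.

At each sample, a fast plant is within $De^{-\rho\tau}+Lv/\rho$ of its steady state. For large $\rho$, the same observations therefore arise under $w_t'$ with errors at most $\delta$. The inputs end up within $e$ of both optimizers, a contradiction.

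*(2 – Upper bound)* Fix $\sigma>\Gamma(3\delta)$ and $0<\eta\le\delta/6$. The property defining $\Gamma$ is preserved when $\sigma$ increases, so it holds at this $\sigma$.

A *sweep* of a ball applies the points of a smallest $\eta/L$-cover in turn. Each is held for $i$ samples, where $L\beta_0(D,i\tau)\le\eta/2$, and the last observation is recorded. All sweeps last at most some time $T_s$. Choose $v>0$ with $L\chi_0(v)\le\eta/2$ and $LvT_s\le\eta$.

Call a path $\hat w_t$ a *candidate* if its speed is at most $v$ and $Q$, evaluated along it, explains every recorded observation to within $\delta+\eta$. The true path is a candidate. The controller first sweeps $\mathcal C$. When a sweep ends, at time $s$, it selects any candidate on $[0,s]$ and sweeps $B(J(\hat w_s),2\sigma+\eta)$.

At recorded samples, a candidate and the true path predict values within $2\delta+2\eta$ of each other. The cover and the drift each add at most $2\eta$. Hence

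$$\|Q(u,w_t)-Q(u,\hat w_t)\|\le2\delta+6\eta\le3\delta$$

for all times $t$ in a completed sweep and all $u$ in the set it swept.

Assume inductively that each completed sweep contained $B(J(w_t),\sigma)$ throughout its duration. This is true of the first, which also gives $F_D\le3\delta$ at time zero. Then $(w_s,\hat w_s)$ is $(\sigma,3\delta)$-reachable, so $\|J(w_s)-J(\hat w_s)\|\le\sigma$.

During the next sweep, $J(w_t)$ moves by at most $\eta$. That sweep therefore also contains $B(J(w_t),\sigma)$, and its inputs stay within $3\sigma+2\eta$ of $J(w_t)$. Letting $\eta\downarrow0$ and $\sigma\downarrow\Gamma(3\delta)$ completes the proof. ■
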